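# Interpolatory $\mathcal H_2$-optimality conditions force geometric error decay for single-input linear systems with quadratic or cubic outputs

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the $\mathcal H_2$-optimal reduction of stable linear systems whose outputs are polynomials in the state. For quadratic outputs, Reiter, Gosea, Pontes Duff and Gugercin proved that an optimal reduced model with simple poles satisfies mixed-multipoint tangential interpolation conditions. We strengthen their theorem in three steps. First, we extend it to arbitrary poles and to outputs of any degree. Second, for one input and output degree at most three, we show that the conditions themselves guarantee accuracy. Suppose that the numerical range of the state matrix lies in a compact convex set $\Omega$ in the open left half plane. Then every local minimizer of order $r$, and every stable reachable solution of the conditions, has error $O(\rho^r)$ for each $\rho$ above an explicit factor $\tau(\Omega)<1$. The bound is relative to the size of the input and output matrices and is independent of the state dimension. Third, we show that $\tau(\Omega)$ is the exact worst-case rate over these solutions, and that no decay is guaranteed with two inputs or with quartic outputs.

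## 1. Introduction

Large dynamical models are routinely replaced by small surrogates, and the $\mathcal H_2$ error is a standard criterion for choosing them. Minimizing it is a nonconvex problem. Practical algorithms therefore aim at first-order conditions, and one would like to know what these conditions say about the error.

We consider real, asymptotically stable systems

$$
\mathcal G:\quad \dot x=Ax+Bu,\quad x(0)=0,\qquad y=\sum_{k=1}^d M_k\,x^{\otimes k},\tag{1.1}
$$

with $A\in\mathbb R^{n\times n}$, $B\in\mathbb R^{n\times m}$ and $M_k\in\mathbb R^{p\times n^k}$. Without loss of generality, $M_k(x_1\otimes\cdots\otimes x_k)$ is symmetric in $x_1,\dots,x_k$. A nonsingular mass matrix can be absorbed into $A$ and $B$. The case $d=2$ is that of *linear quadratic-output* (LQO) systems, which describe energies, variances and quadratic costs [6, 13]. For higher degrees, see [2]. A *reduced-order model* (ROM) $\widetilde{\mathcal G}$ of order $r$ is a real, asymptotically stable system of the same form, with $r$ states and matrices $\widetilde A,\widetilde B,\widetilde M_k$.

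For $d=1$, interpolatory optimality conditions go back to Meier and Luenberger [11]. See [10] for several inputs and outputs, and [7, 15] for repeated poles. For $d=2$, Reiter, Gosea, Pontes Duff and Gugercin [13, Theorem 3.1] derived such conditions for ROMs with simple poles, and based the algorithm LQO-IRKA on them. Gramian-based conditions are given in [14] and extended to bilinear dynamics in [9]. Riemannian methods are developed in [17].

The accuracy of *arbitrary* stationary points has been studied in rational approximation. Baratchart, Olivi and Wielonsky [4] showed that, for generic scalar functions, all critical points converge as the order grows. Baratchart, Stahl and Yattselev [5] found the exact rate of the irreducible critical points for scalar functions with finitely many branch points. For linear matrix-valued problems, Baratchart and Olivi [3] analyzed critical points through inner factorizations and bounded the rank of the error.

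The scalar theory rests on the error having a double zero at each mirrored pole. In the LQO conditions, only a weighted sum of derivatives vanishes, and its terms may cancel. To our knowledge, no a priori bound that decays with $r$ was known for their solutions.

This paper provides such a bound, with the exact exponential rate. After the preliminaries in Section 2, Theorem 3.1 states the conditions for arbitrary poles and degree. It then shows that they imply geometric decay of the error for reachable ROMs when $m=1$ and $d\le3$. The first part follows from a standard differentiation; the second is the main contribution. Corollary 3.4 gives a bound for several inputs and structured ROMs. Theorem 4.1 shows that the rate and the restrictions on $m$ and $d$ are sharp. Section 5 concludes, and the longer proofs are in the appendices.

## 2. Background and preliminaries

### 2.1. Transfer functions and the $\mathcal H_2$ norm

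With $X(s)=(sI-A)^{-1}B$, the transfer functions of (1.1) are

$$
G_k(s_1,\dots,s_k)=M_k\big(X(s_1)\otimes\cdots\otimes X(s_k)\big)\in\mathbb C^{p\times m^k}.
$$

They are *symmetric*, that is, invariant under simultaneous permutations of the variables and the input indices. We call a function *real* if it commutes with complex conjugation. Put

$$
\langle F,H\rangle=\frac1{(2\pi)^k}\int_{\mathbb R^k}\operatorname{tr}\big(F(i\omega)H(i\omega)^*\big)\,d\omega,\qquad \|\mathcal G\|_{\mathcal H_2}^2=\sum_{k=1}^d\|G_k\|^2 .
$$

For $d=2$ this is the norm of [13]. We write $\Delta_k=G_k-\widetilde G_k$ and $J=\|\mathcal G-\widetilde{\mathcal G}\|^2_{\mathcal H_2}$.

A ROM is a *local minimizer* if it minimizes $J$ among the order-$r$ ROMs in some $\mathcal H_2$ neighborhood of itself. A realization is *stationary* if the derivative of $J$ with respect to its matrices vanishes. It is *reachable* if the pair $(\widetilde A,\widetilde B)$ is.

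### 2.2. Rational functions with a fixed denominator

Let $\chi(s)=\prod_{j=1}^\ell(s+\sigma_j)$ be real, with $\operatorname{Re}\sigma_j>0$. Define

$$
K_\chi=\{q/\chi:\deg q<\ell\},\qquad \theta(s)=\prod_{j=1}^\ell\frac{s-\sigma_j}{s+\sigma_j}.
$$

The scalar Hardy space has the classical orthogonal decomposition $\mathcal H_2=K_\chi\oplus\theta\mathcal H_2$; see [16], and [1] for a recent use in model reduction. Let $P$ be the orthogonal projection onto $K_\chi$, and define $T$ by

$$
f=Pf+\theta\,Tf.\tag{2.1}
$$

Both operators act entrywise on vectors and matrices. If $\operatorname{Re}\mu<0$ and $\chi(\mu)\neq0$, then $(1-\theta(s)/\theta(\mu))/(s-\mu)$ lies in $K_\chi$, so

$$
T\,\frac1{s-\mu}=\frac1{\theta(\mu)}\,\frac1{s-\mu}.\tag{2.2}
$$

### 2.3. The convergence factor of a numerical range

Throughout, $\Omega$ is a compact convex subset of the open left half plane. It is symmetric about the real axis and has more than one point. If the numerical range $W(A)$ lies in $\Omega$, then

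$$
\|(sI-A)^{-1}\|_2\le 1/\operatorname{dist}(s,\Omega).\tag{2.3}
$$

By Lyapunov's theorem, every stable system has a realization with this property for some $\Omega$. We measure the size of the realization by

$$
N(\mathcal G)=\sum_{k=1}^d\|M_k\|\,\|B\|_F^k,\qquad \|M_k\|=\max_{x_i\in\mathbb C^n,\ |x_i|=1}|M_k(x_1\otimes\cdots\otimes x_k)|,
$$

where $|\cdot|$ is the Euclidean norm.

Let $\varphi$ be a real conformal map of $(\mathbb C\cup\{\infty\})\setminus\Omega$ onto the unit disc $\mathbb D$, with $\varphi(\infty)=0$. Define

$$
\delta(s,\sigma)=\left|\frac{\varphi(s)-\varphi(\sigma)}{1-\overline{\varphi(\sigma)}\varphi(s)}\right|,\qquad
\tau(\Omega)=\max_{s,\sigma\in i\mathbb R\cup\{\infty\}}\sqrt{\delta(s,\sigma)\,\delta(s,\bar\sigma)}.\tag{2.4}
$$

By compactness, $0<\tau(\Omega)<1$. For symmetric $A$, the factor is the one familiar from the conjugate gradient method.

**Lemma 2.1.** *If $\Omega=[-b,-a]$ and $\kappa=b/a$, then $\tau(\Omega)=(\sqrt\kappa-1)/(\sqrt\kappa+1)$.*

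*Proof.* Put $w=\sqrt\kappa\,(s+a)/(s+b)$. Then $\zeta=\sqrt w$ maps the complement of $\Omega$ onto the right half plane. Thus $\delta$ is the hyperbolic tangent of half the distance in the metric $|d\zeta|/\operatorname{Re}\zeta$.

The $w$-image of the imaginary axis is the circle about $1$ of radius $\frac12\log\kappa$ in the metric $|dw|/\operatorname{Re}w$. For $\operatorname{Re}w>0$,

$$
\frac{|d\zeta|}{\operatorname{Re}\zeta}=\frac{|dw|}{2|w|\cos(\frac12\arg w)}\le\frac{|dw|}{2\operatorname{Re}w}.
$$

Hence $\delta\le\tanh(\frac14\log\kappa)$ on the axis, with equality at $s=0$, $\sigma=\infty$. ∎

### 2.4. A review of the conditions for simple poles

Suppose that $\widetilde A$ has simple eigenvalues, and choose complex coordinates in which $\widetilde A=-\operatorname{diag}(\sigma_1,\dots,\sigma_r)$. Let $\tilde b_j^{\mathsf T}$ be the rows of $\widetilde B$, and $\tilde m_{j_1\dots j_k}$ the columns of $\widetilde M_k$. Define the row vectors

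$$
Z_j(s)=\sum_{k=1}^d k\sum_{j_2,\dots,j_k}\tilde m_{jj_2\dots j_k}^{\mathsf T}\,\Delta_k(s,\sigma_{j_2},\dots,\sigma_{j_k})\,(I_m\otimes\tilde b_{j_2}\otimes\cdots\otimes\tilde b_{j_k}).\tag{2.5}
$$

For $d=2$, [13, Theorem 3.1] states that a minimizer with simple poles satisfies

$$
\Delta_k(\sigma_{j_1},\dots,\sigma_{j_k})(\tilde b_{j_1}\otimes\cdots\otimes\tilde b_{j_k})=0,\qquad Z_j(\sigma_j)=0,\qquad Z_j'(\sigma_j)\tilde b_j=0\tag{2.6}
$$

for all indices. Here we have merged two sums of [13] that are equal by symmetry.

## 3. Optimality conditions and the accuracy of their solutions

### 3.1. Mixed-multipoint conditions and an a priori error bound

Let $\operatorname{Res}_s$ denote the sum of the residues in $\operatorname{Re}s>0$. Put $Y(s)=\widetilde B^{\mathsf T}(sI+\widetilde A^{\mathsf T})^{-1}$ and

$$
R_k(s)=\operatorname{Res}_{s_2}\cdots\operatorname{Res}_{s_k}\,\Delta_k(s,s_2,\dots,s_k)\big(I_m\otimes Y(s_2)\otimes\cdots\otimes Y(s_k)\big),
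$$

with $R_1=\Delta_1$. Define $Z(s)\in\mathbb C^{r\times m}$ by requiring, for all $V\in\mathbb C^{m\times r}$, that

$$
\operatorname{tr}\big(Z(s)V\big)=\sum_{k=1}^dk\operatorname{tr}\big(R_k(s)(V\otimes I_{r^{k-1}})\widetilde M_k^{\mathsf T}\big).
$$

The general interpolation conditions are

$$
\operatorname{Res}_s R_k(s)\big(Y(s)\otimes I_{r^{k-1}}\big)=0\qquad(k=1,\dots,d),\tag{3.1a}
$$

$$
\operatorname{Res}_s\,(sI+\widetilde A^{\mathsf T})^{-1}Z(s)=0,\tag{3.1b}
$$

$$
\operatorname{Res}_s\,(sI+\widetilde A^{\mathsf T})^{-1}Z(s)Y(s)=0.\tag{3.1c}
$$

All residues lie at the mirrored poles of the ROM. Thus (3.1) involves only tangential values and derivatives of the $\Delta_k$ at those points.

**Theorem 3.1.** *Let $\mathcal G$ be as in (1.1), and let $\widetilde{\mathcal G}$ be a ROM of order $r$ with arbitrary poles in the open left half plane.*

*(i) For all $m$, $p$ and $d$, a realization is stationary if and only if it satisfies (3.1). In particular, every stable order-$r$ realization of a local minimizer satisfies (3.1). For simple poles, (3.1) is equivalent to (2.6).*

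*(ii) Let $m=1$, $d\le3$, $W(A)\subset\Omega$ and $\rho>\tau(\Omega)$. Suppose that $\widetilde{\mathcal G}$ is a local minimizer, or merely that it has a reachable order-$r$ realization satisfying (3.1). Then*

$$
\|\mathcal G-\widetilde{\mathcal G}\|_{\mathcal H_2}\le C\rho^{\,r}N(\mathcal G),\tag{3.2}
$$

*where $C$ depends only on $\Omega$ and $\rho$.*

*Proof of Theorem 3.1(i).* Denote first variations by a dot. By symmetry,

$$
-\tfrac12\dot J=\sum_k\langle\Delta_k,\dot{\widetilde M}_k\widetilde X^{\otimes k}\rangle+\sum_kk\,\langle\Delta_k,\widetilde M_k(\dot{\widetilde X}\otimes\widetilde X^{\otimes(k-1)})\rangle.\tag{3.3}
$$

For real, stable, strictly proper functions, closing the contour to the right gives $\langle F,H\rangle=-\operatorname{Res}_s\operatorname{tr}(F(s)H(-s)^{\mathsf T})$. We apply this in each variable, using

$$
\widetilde X(-s)^{\mathsf T}=-Y(s),\qquad \dot{\widetilde X}(-s)^{\mathsf T}=-\big(\dot{\widetilde B}{}^{\mathsf T}-Y(s)\dot{\widetilde A}{}^{\mathsf T}\big)(sI+\widetilde A^{\mathsf T})^{-1}.
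$$

If $S_k$, $S_B$ and $S_A$ denote the left sides of (3.1a), (3.1b) and (3.1c), the result is

$$
-\tfrac12\dot J=\sum_k\operatorname{tr}\big(S_k\dot{\widetilde M}{}_k^{\mathsf T}\big)+\operatorname{tr}\big(S_B\dot{\widetilde B}{}^{\mathsf T}\big)-\operatorname{tr}\big(S_A\dot{\widetilde A}{}^{\mathsf T}\big).
$$

These matrices are real, and $S_k$ has the symmetry of $\widetilde M_k$. Hence stationarity is equivalent to (3.1). A ROM depends continuously on its matrices, so the realizations of a local minimizer are stationary.

A complex change of basis $\widetilde A\mapsto S^{-1}\widetilde AS$ replaces $Y$ by $YS^{-\mathsf T}$ and $Z$ by $S^{\mathsf T}Z$, and so preserves (3.1). In the coordinates of Section 2.4, $Y$ has columns $\tilde b_j/(s-\sigma_j)$ and $Z$ has the rows (2.5). Then (3.1a), (3.1b) and the diagonal of (3.1c) are the three conditions in (2.6). The off-diagonal entries of (3.1c) are

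$$
\frac{(Z_j(\sigma_j)-Z_j(\sigma_l))\,\tilde b_l}{\sigma_j-\sigma_l},
$$

and they vanish by the first two conditions. ∎

Part (ii) is proved in Section 3.2. For $d=2$, part (i) contains [13, Theorem 3.1] and gives an interpolatory form of the Gramian conditions of [14].

Part (ii) does not assume that the error is small or that the poles are well placed. Some nondegeneracy is needed, since the realization with $\widetilde B=0$ and $\widetilde M_k=0$ always satisfies (3.1). For simple poles, reachability says only that every $\tilde b_j$ is nonzero. Thus (3.2) applies to every stable, reachable fixed point of single-input LQO-IRKA with simple poles, even if it is a saddle point. We make no claim about the convergence of that iteration.

### 3.2. Reduced models with a common denominator

We prove (3.2) for a slightly larger class. A *block model* has

$$
\widetilde A=A_0\otimes I_m,\qquad\widetilde B=b_0\otimes I_m,
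$$

where $(A_0,b_0)$ is a real, stable, reachable single-input pair of order $\ell$. For $m=1$, these are exactly the reachable ROMs. Let $\chi$ be the characteristic polynomial of $A_0$.

**Lemma 3.2.** *If a block model is stationary with respect to $A_0$, $b_0$ and the $\widetilde M_k$, then*

$$
\widetilde G_k=P^{\otimes k}G_k\quad(k=1,\dots,d),\qquad\sum_kk\,\langle\Delta_k,\psi(s_1)\widetilde G_k\rangle=0\quad(\psi\in K_\chi).\tag{3.4}
$$

*Proof.* After a real similarity, $(A_0,b_0)$ is in companion form, and

$$
\widetilde X(s)=\chi(s)^{-1}(1,s,\dots,s^{\ell-1})^{\mathsf T}\otimes I_m .
$$

As $\widetilde M_k$ varies, $\widetilde G_k$ runs through all real symmetric functions with entries in $K_\chi^{\otimes k}$. The function $P^{\otimes k}G_k$ is one of them, which gives the first identity. Varying $\chi$ by a real polynomial $q$ of degree less than $\ell$ gives $\dot{\widetilde X}=-(q/\chi)\widetilde X$. The second identity follows from (3.3) and linearity. ∎

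**Theorem 3.3.** *Let $d\le3$, $W(A)\subset\Omega$ and $\rho>\tau(\Omega)$, with $m$ and $p$ arbitrary. If (3.4) holds for some $\chi$ of degree $\ell$ as in Section 2.2, then*

$$
\|\mathcal G-\widetilde{\mathcal G}\|_{\mathcal H_2}\le C\rho^{\ell}N(\mathcal G),
$$

*where $C$ depends only on $\Omega$ and $\rho$.*

*Proof.* The complete argument is in Appendix A. It has two stages.

In the first stage, we project all variables but one and collect the results in a vector function $F$. We show that the error $F-PF$ has the same modulus on the axis as a scalar function with $\ell$ zeros and a controlled analytic continuation. This makes $F-PF$ small.

That alone is insufficient, because the projections may lose almost all of $G_k$ when the poles are near the axis. In the second stage, we expand $G_k$ in singular vectors of $P$ and show that the singular values cancel from the estimate. This is where $d\le3$ is used. ∎

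*Proof of Theorem 3.1(ii).* For a reachable solution of (3.1), combine part (i), Lemma 3.2 and Theorem 3.3 with $\ell=r$.

Now let $\widetilde{\mathcal G}$ be a local minimizer, and let $\chi$ be the characteristic polynomial of $\widetilde A$. The entries of $\widetilde G_k$ lie in $K_\chi^{\otimes k}$, so $\widetilde{\mathcal G}$ has a companion realization of order $r$. This realization is reachable, and it satisfies (3.1) by part (i). ∎

Lemma 3.2 and Theorem 3.3 also give a result for several inputs.

**Corollary 3.4.** *Let $d\le3$, $W(A)\subset\Omega$ and $\rho>\tau(\Omega)$. Every block model of order $r=m\ell$ that is stationary among block models has error at most $C\rho^{\,r/m}N(\mathcal G)$, where $C$ depends only on $\Omega$ and $\rho$.*

## 4. Sharpness of the rate and of the hypotheses

**Theorem 4.1.** *Fix $\Omega$ and $0<\rho<\tau(\Omega)$. There is $c>0$ such that each of the following occurs for every $r\ge1$. In each case $\mathcal G\ne0$, $p=1$, $A$ is normal with spectrum in $\Omega$, and the ROM has order $r$, is reachable and has simple poles.*

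*(a) For $m=1$ and $d=2$, a solution of (3.1) has error at least $c\rho^{\,r}N(\mathcal G)$.*

*(b) For $m=1$ and $d=2$, a strict local minimizer has error at least $c\rho^{\,2r}N(\mathcal G)$.*

*(c) For $m=2$ and $d=2$, a strict local minimizer has error at least $cN(\mathcal G)$.*

*(d) For $m=1$ and $d=4$, a solution of (3.1) has error at least $cN(\mathcal G)$.*

*Proof.* The constructions are given in Appendix B. ∎

Let $E_r(\Omega)$ be the supremum of $\|\mathcal G-\widetilde{\mathcal G}\|_{\mathcal H_2}/N(\mathcal G)$ over all nonzero single-input LQO systems with $W(A)\subset\Omega$ and all reachable order-$r$ ROMs that satisfy (3.1). Theorems 3.1(ii) and 4.1(a) give

$$
\lim_{r\to\infty}E_r(\Omega)^{1/r}=\tau(\Omega).
$$

By (b), restricting to strict local minimizers can at most double the exponent. By (c), the block structure in Corollary 3.4 cannot simply be dropped.

## 5. Conclusion

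The mixed-multipoint conditions of [13] extend to arbitrary poles and polynomial outputs. For one input and degree at most three, every stable reachable solution is geometrically accurate, at a rate fixed by the numerical range. This rate is exact in the worst case, and the guarantee fails for two inputs or degree four.

Two questions remain. We have not optimized the constant in (3.2), and for local minimizers we have only located the worst-case rate between $\tau(\Omega)^2$ and $\tau(\Omega)$.

## Appendix A. Proof of Theorem 3.3

If $N(\mathcal G)=0$, both systems vanish. Otherwise we scale the outputs so that $N(\mathcal G)=1$. Constants $C$ depend only on $\Omega$ and $\rho$. Vector functions take values in Euclidean spaces of arbitrary finite dimension.

**Passage to the disc.** Fix $\gamma>0$ with $-\gamma\in\Omega$, and put $z=(\gamma-s)/(\gamma+s)$. The map $f\mapsto(s+\gamma)f(s)/\sqrt{2\gamma}$ is unitary from $\mathcal H_2$ onto $H^2=H^2(\mathbb D)$, with normalized measure on the circle $\mathbb T$. We apply it in each variable and write $g_k$ for the image of $G_k$, with its entries arranged in a vector.

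We keep the symbols $P,T,\theta,\varphi$. Now $\theta$ is a real Blaschke product with zeros $a_j=z(\sigma_j)$, and $Tf=P_+(\bar\theta f)$. Here $P_+$ is the projection onto the nonnegative Fourier modes, and $P_-=I-P_+$.

The complement of $\Omega$ becomes a simply connected domain $D\subset\mathbb C$ containing $\overline{\mathbb D}$. Choose $t<1$ so close to $1$ that:

- $D_1=\{|\varphi|<t\}$ contains $\overline{\mathbb D}$;
- the number $\tau_1$, defined by (2.4) with $\varphi/t$ in place of $\varphi$, is less than $\rho$.

Choose two larger sublevel sets, so that $D_1\Subset D_2\Subset D_3\Subset D$. By (2.3), $g_k$ is analytic on $D^k$ and

$$
|g_k|\le C\quad\text{on }D_3^k.\tag{A.1}
$$

Define

$$
\beta_a(z)=\frac{t(\varphi(z)-\varphi(a))}{t^2-\overline{\varphi(a)}\varphi(z)},\qquad\beta=\prod_{j=1}^\ell\beta_{a_j}.
$$

The function $\beta$ is real, its zeros in $D_1$ are the $a_j$, and $|\beta|=1$ on $\partial D_1$. For rational $U$, write $U^\sharp(z)=U(1/\bar z)^*$. This equals $U^*$ on $\mathbb T$.

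We need four lemmas.

**Lemma A.1.** *Let $f$ be a vector function analytic near $\overline{D_2}$. Let $U$ be rational, either scalar or of the same size as $f$, with $|U|\le1$ on $\overline{\mathbb D}$. Then $P_+(U^\sharp f)$ extends analytically to $D_2$ and is bounded on $\overline{D_1}$ by $C\sup_{D_2}|f|$.*

*Proof.* For $z\in\mathbb D$, the function equals $\frac1{2\pi i}\oint_{\mathbb T}U^\sharp(\zeta)f(\zeta)(\zeta-z)^{-1}d\zeta$. Outside $\mathbb D$, the function $U^\sharp$ is analytic and bounded by $1$. Moving the contour to $\partial D_2$ proves both claims. ∎

The next lemma replaces the double zeros of the scalar theory. It uses the classical inner–outer factorization.

**Lemma A.2.** *Let $F$ be a rational vector function without poles in $\overline{D_2}$, and put $h=TF$. If $\langle\theta h,\psi PF\rangle=0$ for every $\psi\in H^2\ominus z\theta H^2$, then*

$$
|h|\le C\,|\beta|\,\sup_{D_2}|F|\quad\text{on }\mathbb T .
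$$

*Proof.* Since $PF\perp\theta H^2$, the entries of $\theta(PF)^\sharp$ lie in $zH^2$. So the scalar function $\theta(PF)^\sharp h$ lies in $H^2$. By hypothesis, it is orthogonal to $H^2\ominus z\theta H^2$. Therefore

$$
(PF)^\sharp h\in zH^2.\tag{A.2}
$$

We may assume $h\not\equiv0$. The Fejér–Riesz theorem gives a scalar rational $h_0$, without poles in $\overline{\mathbb D}$ or zeros in $\mathbb D$, such that $|h_0|=|h|$ on $\mathbb T$. The rational function $U=h/h_0$ is analytic in $\mathbb D$ and has norm one on $\mathbb T$. Hence it has no poles on $\mathbb T$, and $|U|\le1$ on $\overline{\mathbb D}$.

By (A.2), $(PF)^\sharp U$ is analytic in $\mathbb D$ and vanishes at $0$. It is also rational and bounded on $\mathbb T$. So its conjugate $U^\sharp PF$ has only negative Fourier modes. Since $U^\sharp h=h_0$, the decomposition (2.1) gives

$$
P_+(U^\sharp F)=P_+(U^\sharp PF)+\theta h_0=\theta h_0 .
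$$

By Lemma A.1, $\theta h_0$ is analytic on $D_2$ and bounded on $\overline{D_1}$ by $C\sup_{D_2}|F|$. It vanishes at the $a_j$, with multiplicities. The maximum principle therefore gives the same bound for $\theta h_0/\beta$. Finally, $|\theta h_0|=|h|$ on $\mathbb T$. ∎

The third lemma is a Harnack-type inequality. Its proof uses the Riesz decomposition theorem [12] in the following form: a nonnegative superharmonic function on $D_1$ that tends to zero at $\partial D_1$ is the Green potential of its Riesz measure.

**Lemma A.3.** *Put $L=-\log\tau_1$. There is a positive measure $\nu$ on $\mathbb T$, with density at most $C$, such that $\int\log|\beta|\,d\nu=-\ell$ and*

$$
\max_{\mathbb T}\log|f|\le L\int\log|f|\,d\nu\tag{A.3}
$$

*for every real analytic vector function $f$ on $D_1$ with $|f|\le1$. In particular, $|\beta|\le\tau_1^\ell$ on $\mathbb T$.*

*Proof.* The Green function of $D_1$ is $\Gamma(z,a)=-\log|\beta_a(z)|$. Let $\Phi$ be the continuous function that equals $1$ on $\overline{\mathbb D}$, vanishes on $\partial D_1$, and is harmonic in between. It is superharmonic, so

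$$
\Phi(a)=\int\Gamma(z,a)\,d\nu(z)
$$

for a positive measure $\nu$ on $\mathbb T$. The density of $\nu$ is a multiple of the exterior normal derivative of $\Phi$, which is bounded by the reflection principle. Since $\Phi(a_j)=1$, we obtain $\int\log|\beta|\,d\nu=-\ell$.

Fix $z\in\mathbb T$. The function $\Lambda(a)=\frac12(\Gamma(z,a)+\Gamma(\bar z,a))$ is positive and superharmonic. By the definition of $\tau_1$, it is at least $L$ on $\mathbb T$. The minimum principle, applied inside and outside $\mathbb T$, gives $\Lambda\ge L\Phi$ on $D_1$.

Let $f\not\equiv0$ and $b>0$. The function $v=\min(-\log|f|,b\Phi)$ is nonnegative, superharmonic and tends to zero at $\partial D_1$. So it is the Green potential of a positive measure $\eta$. Since $v(\bar z)=v(z)$,

$$
v(z)=\int\Lambda\,d\eta\ge L\int\Phi\,d\eta=L\int v\,d\nu .
$$

Letting $b\to\infty$ proves (A.3). ∎

For the last lemma we use Kolmogorov's inequality [8, Chapter 4]:

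$$
\int_{\mathbb T}|P_-\xi|^{1/2}\le C\Big(\int_{\mathbb T}|\xi|\Big)^{1/2}.\tag{A.4}
$$

It holds for vector functions with a constant independent of the dimension. To see this, apply the scalar inequality to $x^*\xi$, average over a standard complex Gaussian vector $x$, and use Jensen's inequality on the right.

**Lemma A.4.** *Let $j\in\{0,1,2\}$. Let the vector function $f$ and the scalar functions $e_1,\dots,e_j$ be real, analytic near $\overline{D_1}$, and bounded on $D_1$ by $C_0$. If*

$$
|f|\prod_{i=1}^j\|Pe_i\|\le C_0|\beta|\quad\text{on }\mathbb T,
$$

*then*

$$
\max_{\mathbb T}|f|\,\prod_{i=1}^j\max_{\mathbb T}|e_i|\le C\tau_1^\ell,
$$

*where $C$ may also depend on $C_0$.*

*Proof.* Put

$$
w=\frac f\beta\prod_ie_i,\qquad\xi=\frac f\beta\prod_iPe_i .
$$

Each $e_i-Pe_i$ is divisible by $\theta$, so $w-\xi$ is analytic on $\overline{\mathbb D}$. Hence $w=P_+w+P_-\xi$ on $\mathbb T$.

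The function $w$ is analytic between $\mathbb T$ and $\partial D_1$, so $P_+w$ is its Cauchy integral over $\partial D_1$. There $|\beta|=1$, and thus $|P_+w|\le C$ on $\mathbb T$.

If some $Pe_i$ vanishes identically, then $\xi=0$. Otherwise $|\xi|\le C_0\prod_i|Pe_i|/\|Pe_i\|$ on $\mathbb T$. There are at most two factors, so the Cauchy–Schwarz inequality gives $\int_{\mathbb T}|\xi|\le C_0$.

By (A.4), we conclude that $\int_{\mathbb T}|w|^{1/2}\le C$. Since $\log x\le2\sqrt x$ and $\nu$ has bounded density,

$$
\int\Big(\log|f|+\sum_i\log|e_i|\Big)d\nu=\int\log|w|\,d\nu-\ell\le C-\ell .
$$

Apply (A.3) to $f/C_0$ and to each $e_i/C_0$, add the inequalities, and exponentiate. ∎

We now prove Theorem 3.3.

**Step 1: an adapted basis.** Let $\mathcal B$ be the Hilbert space of analytic functions that are square integrable over $D_3$. Then $\sup_{D_2}|f|\le C\|f\|_{\mathcal B}$ for $f\in\mathcal B$.

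The operator $P:\mathcal B\to H^2$ has rank $\ell$ and preserves real functions. Its singular value decomposition gives real orthonormal functions $e_1,\dots,e_\ell\in\mathcal B$ that span $(\ker P)^\perp$ and have mutually orthogonal images $Pe_i$. Let $\Pi$ be the orthogonal projection of $\mathcal B$ onto their span, so that $P=P\Pi$.

A function $f\in\ker P$ vanishes at the $a_j$, with multiplicities. By the maximum principle, $|f|\le C\|f\|_{\mathcal B}|\beta|$ on $\mathbb T$. Lemma A.3 then gives

$$
\|I-\Pi\|_{\mathcal B\to H^2}\le C\tau_1^\ell.\tag{A.5}
$$

For $\alpha\in\{1,\dots,\ell\}^{k-1}$, put $e_\alpha=e_{\alpha_1}\otimes\cdots\otimes e_{\alpha_{k-1}}$. For $k=1$ there is a single, empty, index. Expand

$$
(I\otimes\Pi^{\otimes(k-1)})g_k=\sum_\alpha f_{k,\alpha}\otimes e_\alpha .
$$

The vector functions $f_{k,\alpha}$ are real, and (A.1) gives $\sum_\alpha\|f_{k,\alpha}\|_{\mathcal B}^2\le C$. Using (A.5) in one variable at a time, we find

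$$
\Big\|g_k-\sum_\alpha f_{k,\alpha}\otimes e_\alpha\Big\|\le C\tau_1^\ell.\tag{A.6}
$$

**Step 2: the projected error.** Regard

$$
F=\bigoplus_{k=1}^d\sqrt k\,(I\otimes P^{\otimes(k-1)})g_k
=\bigoplus_{k=1}^d\sqrt k\sum_\alpha f_{k,\alpha}\otimes P^{\otimes(k-1)}e_\alpha
$$

as a rational function of the first variable, with values in a finite-dimensional Hilbert space. By Step 1, $\sup_{D_2}|F|\le C$. Put $h=TF$.

The first identity in (3.4) says that $PF=\bigoplus_k\sqrt k\,\tilde g_k$. Moreover, $\psi(z_1)\tilde g_k$ lies in the range of $I\otimes P^{\otimes(k-1)}$ for each bounded analytic $\psi$. Hence

$$
\langle\theta h,\psi PF\rangle=\sum_kk\,\langle g_k-\tilde g_k,\psi(z_1)\tilde g_k\rangle .
$$

This vanishes for $\psi=1$ by orthogonality. By (3.4), it also vanishes for $\psi=q(s)/\chi(s)$ with $\deg q<\ell$. In the variable $z$, these multipliers together span

$$
\Big\{q(z)\Big/\prod_j(1-\bar a_jz):\deg q\le\ell\Big\}=H^2\ominus z\theta H^2 .
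$$

So Lemma A.2 applies. The functions $P^{\otimes(k-1)}e_\alpha$ are mutually orthogonal, and therefore

$$
\sum_kk\sum_\alpha|Tf_{k,\alpha}|^2\prod_i\|Pe_{\alpha_i}\|^2=|h|^2\le C|\beta|^2\quad\text{on }\mathbb T.\tag{A.7}
$$

**Step 3: the full error.** By Lemma A.1 with $U=\theta$, each $Tf_{k,\alpha}$ is analytic on $D_2$ and bounded by $C$ on $D_1$. It is also real. Since $k-1\le2$, (A.7) allows us to apply Lemma A.4, which gives

$$
\|Tf_{k,\alpha}\otimes e_\alpha\|\le C\tau_1^\ell .
$$

There are at most $\ell^2$ indices $\alpha$, and $I-P=\theta T$. Together with (A.6), this yields

$$
\big\|\big((I-P)\otimes I^{\otimes(k-1)}\big)g_k\big\|\le C\ell^2\tau_1^\ell .
$$

By symmetry, the same bound holds with $I-P$ acting on any one variable. Finally,

$$
I-P^{\otimes k}=\sum_{i=1}^kP^{\otimes(i-1)}\otimes(I-P)\otimes I^{\otimes(k-i)} .
$$

Hence $\|\Delta_k\|\le C\ell^2\tau_1^\ell\le C\rho^\ell$ for each $k\le d$. ∎

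## Appendix B. Proof of Theorem 4.1

We return to the variable $s$ and keep $\gamma$ from Appendix A. The constants $c$ and $C$ do not depend on $r$. Constants in $O(\cdot)$ may depend on the fixed data of each construction.

**Realizations.** For a real function $f=\sum_ic_i/(s-\mu_i)$ with $\mu_i\in\Omega$, put $\|f\|_1=\sum_i|c_i|$. Take the diagonal realization whose input vector has entries $|c_i|^{1/2}$, and make it real by a unitary similarity. Its state matrix is normal with spectrum in $\Omega$. Its input and output vectors both have norm $\|f\|_1^{1/2}$. All the full-order systems below are realized on direct sums of such blocks.

**Lemma B.1.** *For every $r$ there is a real function $g$ of this form, with $\|g\|_1\le C$ and $\|g\|\ge c\rho^r$, that vanishes on a conjugation-closed set of $r$ distinct points in $\operatorname{Re}s>0$.*

*Proof.* By (2.4) and continuity, there are a bounded interval $I\subset i\mathbb R$ and an open disc $V$ in the first quadrant such that $\delta(s,\sigma)\delta(s,\bar\sigma)\ge\rho^2$ on $I\times V$. Let $\sigma_1,\dots,\sigma_r$ consist of $\lfloor r/2\rfloor$ distinct points of $V$, their conjugates, and the point $1$ if $r$ is odd. The function

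$$
f=\varphi\prod_{j=1}^r\frac{\varphi-\varphi(\sigma_j)}{1-\overline{\varphi(\sigma_j)}\,\varphi}
$$

is real, analytic off $\Omega$, bounded by $1$, and zero at infinity. Moreover, $|f|\ge c\rho^r$ on $I$.

Apply Cauchy's formula on the boundaries of shrinking convex neighborhoods of $\Omega$. Their lengths are bounded, so a weak-* limit represents $f$ as the Cauchy transform of a measure on $\Omega$ of total variation at most $C$.

Approximate this measure by finitely supported measures of no larger variation, and symmetrize them. This gives real rational functions with $\|\cdot\|_1\le C$ that converge to $f$ locally uniformly off $\Omega$. By Hurwitz's theorem, a sufficiently late one has exactly one zero near each $\sigma_j$. Take it as $g$. ∎

**An auxiliary block.** Given distinct points $\sigma_1,\dots,\sigma_r$ in $\operatorname{Re}s>0$, closed under conjugation, put $\widetilde H(s)=\sum_j1/(s+\sigma_j)$. Choose a conjugation-closed set of $3r$ distinct poles in $\Omega$. Hermite interpolation of the numerator gives a real, strictly proper $H$ with poles in this set such that $H-\widetilde H$ vanishes to third order at each $\sigma_j$.

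Below, $H$ enters with a factor $\eta>0$. Its effect on $N(\mathcal G)$ can be made arbitrarily small: first scale down the input vector of its block, compensating in the output, and then choose $\eta$ small.

**Proof of (a).** Let the $\sigma_j$ be the zeros from Lemma B.1, and set

$$
G_1=g,\quad G_2=\eta H(s_1)H(s_2),\qquad\widetilde G_1=0,\quad\widetilde G_2=\eta\widetilde H(s_1)\widetilde H(s_2).
$$

Thus $\tilde b_j=1$, $\tilde m_j=0$ and $\tilde m_{jl}=\eta$. The first condition in (2.6) holds by construction. Each $Z_j$ is a multiple of $H-\widetilde H$, so the other two hold as well. The error is at least $\|g\|\ge c\rho^r$, and $N(\mathcal G)\le C$.

**Proof of (b) and (c).** Let $\mathbf e$ be the first unit vector of $\mathbb R^m$.

- For (b), take $m=1$, $v=g$, and the $\sigma_j$ from Lemma B.1.
- For (c), take $m=2$, $v(s)=\big(0,\ (s+\gamma)^{-1}\big)$, and $\sigma_j=j$.

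In both cases $v(\sigma_j)\mathbf e=0$. Set

$$
G_1=\eta H\mathbf e^{\mathsf T},\quad G_2=v(s_1)\otimes v(s_2),\qquad\widetilde G_1=\eta\widetilde H\mathbf e^{\mathsf T},\quad\widetilde G_2=0 .
$$

Then $N(\mathcal G)\le C$ and the error is at least $\|v\|^2$, which gives both lower bounds. It remains to prove strict local minimality.

Let $\widehat{\mathcal G}$ be an order-$r$ ROM at a small $\mathcal H_2$ distance $\varepsilon>0$ from $\widetilde{\mathcal G}$. Write $\widehat G_1\mathbf e=\hat q/\hat\chi$, where $\hat\chi$ is the characteristic polynomial of $\widehat A$. Sampling the identity $\hat q=\hat\chi\,\widehat G_1\mathbf e$ at $2r$ fixed positive points gives a linear system for the $2r$ free coefficients of $\hat q$ and $\hat\chi$.

At $\widetilde{\mathcal G}$ this system is nonsingular, because $\widetilde H$ has degree exactly $r$. Point evaluations are bounded on $\mathcal H_2$, so the coefficients move by $O(\varepsilon)$. Hence $\widehat A$ has simple eigenvalues $-\hat\sigma_j$ with $\hat\sigma_j=\sigma_j+O(\varepsilon)$, and the residues of $\widehat G_1\mathbf e$ are nonzero. In a suitably scaled eigenbasis,

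$$
\widehat G_1=\sum_j\frac{\hat b_j^{\mathsf T}}{s+\hat\sigma_j},\qquad
\widehat G_2=\sum_{j,l}\frac{\hat m_{jl}(\hat b_j\otimes\hat b_l)^{\mathsf T}}{(s_1+\hat\sigma_j)(s_2+\hat\sigma_l)} .
$$

The functions $1/(s+\hat\sigma_j)$ remain uniformly linearly independent. It follows that $\hat b_j=\eta\mathbf e+O(\varepsilon)$ and $\hat m_{jl}=O(\varepsilon)$. In particular, $v(\hat\sigma_j)\hat b_j=O(\varepsilon)$. The residue formula gives

$$
\langle\Delta_1,\widehat G_1-\widetilde G_1\rangle=\sum_j\Delta_1(\hat\sigma_j)\hat b_j=O(\varepsilon^3),
$$

$$
\langle\Delta_2,\widehat G_2\rangle=\sum_{j,l}\hat m_{jl}\,\big(v(\hat\sigma_j)\hat b_j\big)\big(v(\hat\sigma_l)\hat b_l\big)=O(\varepsilon^3).
$$

Therefore $\|\mathcal G-\widehat{\mathcal G}\|^2_{\mathcal H_2}=J+\varepsilon^2+O(\varepsilon^3)$, which exceeds $J$ for small $\varepsilon$.

**Proof of (d).** Fix distinct real numbers $\omega_1,\dots,\omega_r$, placed symmetrically about zero. Put $\sigma_j=\varepsilon+i\omega_j$, and let $P,T,\theta$ be as in Section 2.2. As $\varepsilon\to0$, we have $\theta=1+O(\varepsilon)$ on $\Omega$. For $w(s)=1/(s+\gamma)$, formula (2.2) gives

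$$
\|Pw\|^2=\big(1-\theta(-\gamma)^{-2}\big)\|w\|^2=O(\varepsilon).
$$

Put $h_4=2\|Pw\|^3\,Tw$. This is an $O(\varepsilon^{3/2})$ multiple of $w$.

Fix a conjugation-closed set of $2r$ distinct points of $\Omega$. Let $\mathcal R$ be the space of real, strictly proper functions with at most simple poles at these points and no other poles. Define $h_1\in\mathcal R$ by

$$
h_1(\sigma_j)=h_4(\sigma_j),\qquad h_1(-\sigma_j)=-h_4(-\sigma_j),\qquad j=1,\dots,r.\tag{B.1}
$$

The nodes form pairs $\pm\varepsilon+i\omega_j$. The data are $O(\varepsilon^{3/2})$, and their divided differences over the pairs are $O(\varepsilon^{1/2})$. In divided-difference form, the interpolation matrix converges to a nonsingular Hermite interpolation matrix. Hence $\|h_1\|_1=O(\varepsilon^{1/2})$.

By (2.2), there is $G_1\in\mathcal R$ with $TG_1=h_1$ and $\|G_1\|_1=O(\varepsilon^{1/2})$. Set

$$
G_2=G_3=0,\qquad G_4=w^{\otimes4},\qquad\widetilde G_k=P^{\otimes k}G_k .
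$$

Realize the ROM with $\tilde b_j=1$. The first condition in (2.6) holds by construction.

Let $c_j$, $w_j$ and $\vartheta_j$ be the residues of $PG_1$, $Pw$ and $\theta$ at $-\sigma_j$. For small $\varepsilon$ these points lie outside $\Omega$, so (2.1) gives

$$
c_j=-\vartheta_jh_1(-\sigma_j),\qquad2\|Pw\|^3w_j=-\vartheta_jh_4(-\sigma_j).
$$

Also, $\sum_lw_l\,w(\sigma_l)=\sum_lw_l\,(Pw)(\sigma_l)=\|Pw\|^2$. Substituting in (2.5), we obtain

$$
\begin{aligned}
Z_j(s)&=c_j\Delta_1(s)+4w_j\|Pw\|^6(w-Pw)(s)\\
&=-\vartheta_j\,\theta(s)\big[h_1(-\sigma_j)h_1(s)+h_4(-\sigma_j)h_4(s)\big].
\end{aligned}
$$

At $s=\sigma_j$, the factor $\theta$ vanishes, and so does the bracket by (B.1). Thus $Z_j$ has a double zero there, and (2.6) holds.

As $\varepsilon\to0$, we have $N(\mathcal G)\to1$ and

$$
\|\Delta_4\|^2=\|w\|^8-\|Pw\|^8\longrightarrow(2\gamma)^{-4}.
$$

These limits do not depend on $r$, which proves (d). ∎
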